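# UNIFORM STABILITY OF THE KAC–BERNSTEIN THEOREM WITH APPLICATIONS TO ESTIMATION NEAR NORMALITY

Claude

*Autonomous unpublished manuscript*

**0. Introduction and Summary.** Reiersøl [17] showed that a linear relation between variables observed with normal errors is identified if the true variables are not normal. Neyman [16], Wolfowitz [21] and Rubin [18] constructed consistent estimates of the relation. These results hold the distribution fixed. They do not say how many observations are needed when it is close to a normal distribution, at which identification is lost. We answer this question up to constant factors.

Let $X=\xi+\eta$ take values in $R^p$. Here $\xi$ has an arbitrary distribution on an unknown line, and $\eta$ is an independent normal error with unknown nonsingular covariance. Suppose that the distribution of $X$ is at distance at least $\delta$ from every normal distribution, distance being the largest difference between the distribution functions of two-dimensional projections. We show that a minimum distance estimate from $n$ observations finds the line with expected angular error, in the metric of the errors, at most

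$$\frac{C}{\delta}\sqrt{\frac pn}. \tag{1}$$

The constant is absolute, the estimate does not depend on $\delta$, and $\xi$ need have no moments and no density. For $\delta$ below an absolute constant, the smaller of (1) and 1 is the exact order of the minimax risk. In that range, uniformly consistent estimation is possible if and only if $n\delta^2/p\to\infty$.

We obtain the same rate in two further problems. The first has any fixed number of latent variables, no linear combination of which is normal. The second is independent component analysis with an invertible mixing matrix and arbitrary source distributions, where $\delta$ is the distance of the sources from normality and error is measured by rank correlation. We also obtain confidence sets which are valid whether or not the parameter is identified, and whose size adapts to $\delta$.

All the upper bounds come from one inequality. It is a quantitative form of the Kac–Bernstein characterization of the normal distribution, of the best order in both the error and the angle of rotation. Its constant is obtained by compactness and is not evaluated. We make no claim that the estimates can be computed quickly.

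**1. Statement of the theorem.** Throughout, $C$ and $c$ denote positive absolute constants, not always the same. We identify a signed measure $A$ on the line with its distribution function, and write $\|A\|$ for the supremum norm of that function and $|A|$ for the total variation. Thus $\|A*B\|\le|A|\,\|B\|$. The standard normal distribution is $\Phi$, and point masses are counted as normal. Put

$$\delta(F)=\inf\{\|F-G\|:\ G\text{ normal}\}.$$

We write $\delta_P(U)$ for this quantity when $F$ is the distribution of $U$ under $P$. It is unchanged by nonconstant affine maps and is not increased by adding an independent normal variable. Also $|\delta(F)-\delta(G)|\le\|F-G\|$.

A half-space may be open or closed, and may be empty or the whole space. A *wedge* is an intersection of two half-spaces. For distributions on $R^p$ put

$$D(P,Q)=\sup\{|P(E)-Q(E)|:\ E\text{ a wedge}\}.$$

This distance is not increased by affine maps.

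THEOREM 1. *Let $P$ and $Q$ be distributions of a pair $(U,V)$. Suppose that $U$ and $V$ are independent under $P$, and that $U\cos\theta+V\sin\theta$ and $-U\sin\theta+V\cos\theta$ are independent under $Q$. Then*

$$\delta_P(U)\,|\sin2\theta|\le C\,D(P,Q).$$

The case $P=Q$ is the classical characterization; see [12]. Its stability at $\theta=\pi/4$ was studied by Meshalkin [15] and by Klebanov and Yanushkyavichyus [13]; see also [14]. A bound of linear order at that angle is given in [13], with a weaker measure of dependence than ours. For estimation the essential matter is the behavior as $\theta\to0$. We show in Section 3 that the order in Theorem 1 cannot be improved.

The proof uses two independent observations $X$ and $X'$. Exchanging an independent coordinate between them reflects $X-X'$. The hypotheses therefore supply two reflections, whose product is a rotation through $2\theta$. About $1/\theta$ repetitions give a rotation through an angle bounded away from zero.

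Write $P^2=P\times P$. Define $D_7$ in the same way as $D$, but with intersections of seven half-spaces.

LEMMA 1. *For distributions on the plane, $D_7(P^2,Q^2)\le C\,D(P,Q)$.*

We use a relation of the kind studied in [20]. Let $h_1,h_2,h_3$ be indicators of half-planes. At least one of their eight possible patterns of values does not occur. Otherwise we could choose a point for each pattern and shift the three boundaries slightly off these points, and three lines would cut the plane into eight regions.

Hence some product of three factors, the $i$th being $h_i$ or $1-h_i$, vanishes identically. Expanding it expresses $h_1h_2h_3$ as a signed sum of at most seven products of lower degree. By repetition, a product of seven indicators of half-planes is a signed sum of at most $7^5$ indicators of wedges. Thus $D_7(P,Q)\le7^5D(P,Q)$. Sections of half-spaces are half-spaces, so replacing one factor at a time gives $D_7(P^2,Q^2)\le2D_7(P,Q)$. This proves the lemma.

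Let $M_\varphi$ be the linear map of pairs $(X,X')\in R^2\times R^2$ which fixes $X+X'$ and rotates $X-X'$ through $\varphi$.

LEMMA 2. *If $P=F\times G$ and $\pi/4\le\varphi\le\pi/2$, then $\delta(F)\le C\,D_7(M_\varphi P^2,P^2)$.*

We first deduce the theorem. We may change $\theta$ by multiples of $\pi/2$ and change the sign of $V$, so assume $0<\theta\le\pi/4$. Exchanging the second coordinates of $X$ and $X'$ preserves $P^2$. This map fixes $X+X'$ and reflects $X-X'$ in the first axis. The corresponding exchange in the rotated coordinates preserves $Q^2$, and reflects $X-X'$ in the line at angle $\theta$. The first map followed by the second is $M_{2\theta}$. Therefore

$$D_7(M_{2\theta}P^2,P^2)\le2D_7(P^2,Q^2)\le C\,D(P,Q).$$

Since $D_7$ is invariant under invertible linear maps, the triangle inequality gives $D_7(M_{2m\theta}P^2,P^2)\le Cm\,D(P,Q)$. For $m=\lfloor\pi/(4\theta)\rfloor$ the angle $2m\theta$ lies in $[\pi/4,\pi/2]$. Lemma 2 now gives $\delta_P(U)\le C\,D(P,Q)/\theta$, as required.

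It remains to prove Lemma 2. In the coordinates $z=(U,V,U',V')$, the matrix $M=M_\varphi$ is orthogonal, with entries $(1\pm\cos\varphi)/2$ and $\pm(\sin\varphi)/2$. Its diagonal entries are $(1+\cos\varphi)/2$, and

$$1/7\le|M_{ij}|\le6/7\quad\text{for all }i,j. \tag{2}$$

Put $e=D_7(MP^2,P^2)$. By a *normalization* we mean separate translations of $U$ and $V$ together with a common change of scale. Normalizations change neither $e$ nor $\delta(F)$.

If the lemma is false, there is a sequence of triples $(F,G,\varphi)$ along which $\delta(F)>0$ and $e/\delta(F)\to0$. We suppress its index and pass freely to subsequences. In particular, we assume that $M$ converges to some $M_\infty$.

(a) *After normalization, $F$ and $G$ tend to $\Phi$.* For $x\ge14y\ge0$ let

$$E(x,y)=\{z:\ z_1>x,\ |z_2|\le y,\ |z_3|\le y,\ |z_4|\le y\}.$$

This is an intersection of seven half-spaces. By (2), every coordinate of every point of $ME(x,y)$ exceeds $x'=x/7-2y$ in absolute value.

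Translate so that $0$ is a median of both $U$ and $V$. Put $\alpha(x)=P(|U|>x)$ and $\beta(x)=P(|V|>x)$. Comparing $\pm E(x,y)$ with their images, we find

$$\alpha(x)(1-\alpha(y))(1-\beta(y))^2\le\alpha(x')^2\beta(x')^2+2e. \tag{3}$$

The same holds with $\alpha$ and $\beta$ interchanged.

If $\alpha(0)$ and $\beta(0)$ are both at most $1/3$, then (3) with $x=y=0$ gives $\delta(F)\le\alpha(0)\le8e$. This is eventually false. We can therefore choose the scale so that

$$\max(\alpha(1),\beta(1))\le1/3<\max(\alpha(1/2),\beta(1/2)).$$

Now (3) with $y=1$ and $x\ge21$ gives

$$\limsup\alpha(x)\le\tfrac18\limsup\alpha(x/7-2),$$

and likewise for $\beta$. Hence the distributions are tight, and we may assume that $P$ converges weakly to a product $P_\infty$.

Since $e\to0$, the measure $P_\infty^2$ is invariant under $M_\infty$. The Darmois–Skitovich theorem [12] states that if two linear forms in independent variables are independent, every variable occurring in both is normal. By (2), both factors of $P_\infty$ are normal. Their means are zero, because $0$ is a median. The four variances satisfy $v_i=\sum_j(M_\infty)_{ij}^2v_j$, with positive weights of sum one, and so they are equal. They are not zero, by the choice of scale. After one further change of scale, $F$ and $G$ tend to $\Phi$ weakly, and hence uniformly.

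Put $d=\max(\|F-\Phi\|,\|G-\Phi\|)$. The infimum of $d$ over all normalizations is at least $\delta(F)>0$. Normalize each member of the sequence afresh so that

$$d\ \text{ is at most twice this infimum.} \tag{4}$$

Then $d\to0$ and $e=o(d)$. Write

$$F_1=F_3=F,\qquad F_2=F_4=G,\qquad H_i=(F_i-\Phi)/d,$$

so that $\|H_i\|\le1$. Each of $F,G,\Phi$ gives mass at most $\omega(x)=2\Phi(-x)+2d$ to the complement of $[-x,x]$.

(b) *The $H_i$ are small at infinity.* Let $\Gamma$ be the standard normal distribution on $R^4$. Then $P^2-\Gamma=\sum_{i=1}^4T_i$, where $T_i$ is the product with $\Phi$ in the places before the $i$th, $F_i-\Phi$ in the $i$th, and $F_j$ in each later place $j$.

The measure $F_i-\Phi$ of any interval is at most $2d$ in absolute value. The sets $E=E(x,1)$ and $ME$ are convex, so their sections are intervals. For $x\ge14$ it follows that

$$|T_i(ME)|\le2d\,\omega(x/7-2)\quad(1\le i\le4),\qquad|T_i(E)|\le2d\,\omega(x)\quad(2\le i\le4).$$

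On the other hand, $T_1(E)=-dH_1(x)\prod_{j>1}F_j([-1,1])$, and the product eventually exceeds $1/4$. We have $\Gamma(E)=\Gamma(ME)$ and $|P^2(E)-P^2(ME)|\le e$. Therefore

$$|H_1(x)|\le4e/d+56\,\omega(x/7-2),\qquad x\ge14.$$

The left tail and $H_2$ are treated in the same way. Thus

$$\lim_{x\to\infty}\ \limsup\ \sup_{|t|\ge x}|H_i(t)|=0. \tag{5}$$

(c) *The $H_i$ are asymptotically equicontinuous.* This step adapts Bergström's convolution method [4]. The first row of $M$ shows that $F$ is within $e$ of the distribution of $M_{11}U$ plus three independent terms, each a multiple of a copy of $U$ or $V$.

Fix $m$ and make this substitution $m$ times in the first term. We find that $F$ is within $me$ of the distribution of $bU+Y$, where

$$2^{-m}\le b=M_{11}^m\le(6/7)^m.$$

Here $Y$ is independent of $U$ and is a sum of $3m$ independent multiples of copies of $U$ and $V$. The squares of its coefficients add to $1-b^2$.

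Let $A$ be the distribution of $bU$ minus $N(0,b^2)$, and let $B$ be that of $Y$ minus $N(0,1-b^2)$. Then $\|A\|\le d$, $\|B\|\le3md$, and

$$\|F-\Phi-d\Psi-A*B\|\le me, \tag{6}$$

where $d\Psi=A*N(0,1-b^2)+B*N(0,b^2)$. The function $\Psi$ has a Lipschitz constant depending only on $m$. In particular, $\Phi+d\Psi$ eventually has Lipschitz constant at most 1.

Let $K$ be the uniform distribution on $[0,\sigma]$, with $\sigma=d/m$. Monotonicity gives $(F*K)(x)\le F(x)\le(F*K)(x+\sigma)$. Convolving (6) with $K$, we obtain

$$\|F-\Phi-d\Psi\|\le\sigma+|A*K|\,\|B\|+me.$$

The density of $A*K$ is $(A(x)-A(x-\sigma))/\sigma$, which is at most $2m$ in absolute value. The variation of $A*K$ outside $[-bm,bm+\sigma]$ is at most $2\omega(m)$. Hence $|A*K|\le4bm^2+2d+2\omega(m)$, and

$$\limsup\|H_1-\Psi\|\le1/m+12m^3(6/7)^m+12m\,\Phi(-m).$$

The right side tends to zero as $m\to\infty$. This proves the assertion for $H_1$, and the second row of $M$ gives it for $H_2$.

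By (5) and the Arzelà–Ascoli argument, we may now assume that each $H_i$ converges uniformly on the line to a continuous function $\bar H_i$ vanishing at $\pm\infty$.

(d) *The limits can be removed by a normalization.* If $g$ is a smooth function of compact support on $R^4$, its integral against a measure equals the integral of $\partial_1\partial_2\partial_3\partial_4g$ times the distribution function of that measure. Therefore

$$\int g\circ M\,dP^2-\int g\,dP^2=O(e)=o(d).$$

The distribution function of $(P^2-\Gamma)/d$ converges uniformly to $\sum_i\bar H_i(z_i)\prod_{j\ne i}\Phi(z_j)$, and $\Gamma$ is invariant under $M$. It follows that the generalized function

$$\sum_i\bar H_i'(z_i)\prod_{j\ne i}\Phi'(z_j)$$

is invariant under $M_\infty$. Divide by the density of $\Gamma$, and put $h_i=\bar H_i'/\Phi'$. As generalized functions,

$$\sum_ih_i(z_i)=\sum_jh_j((M_\infty z)_j). \tag{7}$$

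Fix $i$. None of the other seven linear forms in (7) is proportional to $z_i$. For each of them choose a direction in which it is constant and $z_i$ is not. Differentiating in these seven directions gives $h_i^{(7)}=0$. Thus every $h_i$ is a polynomial.

Let $r\ge2$, and let $c_i$ be the coefficient of $x^r$ in $h_i$. Restricting (7) to the $i$th axis gives

$$c_i=\sum_j(M_\infty)_{ji}^r\,c_j.$$

For $r\ge3$, (2) yields $\max|c_i|\le(6/7)\max|c_i|$, so the $c_i$ vanish. For $r=2$ the weights are positive and have sum one, so the $c_i$ have a common value $\kappa$. Also $\int h_i\,d\Phi=0$, because $\bar H_i$ vanishes at $\pm\infty$. Consequently

$$h_i(x)=\mu_ix+\kappa(x^2-1),\qquad\bar H_i(x)=-(\mu_i+\kappa x)\Phi'(x)$$

for some constants $\mu_i$. Hence, uniformly in $x$,

$$F_i(x)=\Phi\big((1-d\kappa)x-d\mu_i\big)+o(d),\qquad i=1,2.$$

A normalization therefore brings both $F$ and $G$ within $o(d)$ of $\Phi$. This contradicts (4), and Lemma 2 and Theorem 1 are proved.

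**2. Applications.** Without moments we cannot reduce a general linear transformation to a rotation by standardizing the covariance. The next lemma takes the place of that reduction. For a function $U$ of the observation, $\Delta U$ denotes the difference of its values at two independent observations.

LEMMA 3. *Let $P$ and $Q$ be distributions of $(U,V)$, and let $\lambda$ be real. Suppose that $U$ and $V$ are independent under $P$, and that $W=U+V$ and $Z=U-\lambda W$ are independent under $Q$. Put $\delta^*=\max(\delta_P(U),\delta_Q(W))$ and $\epsilon=D(P,Q)$.*

(i) *If $0<\lambda<1$, then $\delta^*\sqrt{\lambda(1-\lambda)}\le C\epsilon$.*

(ii) *If $\lambda\le1/2$, then $\delta^*\,P^2(|\Delta U|\ge|\Delta V|,\ \Delta U\ne0)\le C\epsilon$.*

For (i), use the coordinates $U/\sqrt\lambda$ and $V/\sqrt{1-\lambda}$. The pair consisting of $W$ and $-Z/\sqrt{\lambda(1-\lambda)}$ is obtained from them by a rotation with $\cos\theta=\sqrt\lambda$. Apply Theorem 1 as it stands, and again with $P$ and $Q$ interchanged.

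For (ii), let $\nu$ and $\nu'$ be the distributions of $(\Delta U,\Delta V)$ under $P^2$ and $Q^2$. Then $D(\nu,\nu')\le2\epsilon$. The measure $\nu$ is invariant under a change of sign of either coordinate. The measure $\nu'$ is invariant under the map which changes the sign of $\Delta W$ and fixes $\Delta Z$. This map, followed by a change of sign of the second coordinate, is

$$R=\begin{pmatrix}1-2\lambda&-2\lambda\\2(1-\lambda)&1-2\lambda\end{pmatrix}.$$

Therefore

$$|\nu(RB)-\nu(B)|\le4\epsilon\quad\text{for every wedge }B. \tag{8}$$

We take sectors counterclockwise, including the initial ray and excluding the final ray and the origin. Let $E$ be the sector from $(1,-1)$ to $(1,1)$. By symmetry, the probability in (ii) is at most $4\nu(E)$. Note that $\det R=1$ and that $R$ carries $(1,-1)$ to $(1,1)$.

If $\lambda\le0$, then $R$ preserves the ray through $(\sqrt{-\lambda},\sqrt{1-\lambda})$. Let $B$ be the sector from $(1,-1)$ to this ray. It is a wedge containing $E$, and $RB=B\setminus E$. Thus $\nu(E)\le4\epsilon$.

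If $0<\lambda\le1/2$, use the coordinates of (i). Then $R$ is the rotation through $2\beta$, where $\beta=\arcsin\sqrt\lambda$, and $E$ has angle $2\beta$. Let $m=\lfloor\pi/(2\beta)\rfloor$. The sectors $R^jE$, $0\le j<m$, are disjoint. For $1\le j<m$, apply (8) to the wedge $E\cup\dots\cup R^{j-1}E$. This gives $\nu(E)\le\nu(R^jE)+4\epsilon$, with an error which does not grow with $j$. Averaging over $0\le j<m$,

$$\nu(E)\le1/m+4\epsilon\le2\sqrt\lambda+4\epsilon.$$

Together with (i), this proves (ii).

We now consider Reiersøl's problem. Fix $1\le k<p$. A *linear structure* consists of a $k$-dimensional subspace $L$ of $R^p$, an arbitrary distribution for a vector $\xi\in L$, and a normal distribution for an independent vector $\eta$, with any mean and any nonsingular covariance $\Sigma$. It generates the distribution $P$ of

$$X=\xi+\eta.$$

Give $R^p$ the inner product $x^{T}\Sigma^{-1}y$, and let $\Pi$ be the orthogonal projection on $L$. We measure the error of another $k$-dimensional subspace $L'$ by the sine of the largest angle in this inner product,

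$$\rho(L,L')=\sup\{\operatorname{dist}(a,L'):\ a\in L,\ a^T\Sigma^{-1}a=1\}.$$

The *nonnormality* of the structure is

$$\delta=\inf\{\delta_P(\ell(\Pi X)):\ \ell\text{ a linear form not identically zero on }L\}.$$

For $k=1$ this is within a factor of two of the distance used in the introduction:

$$\delta\le\inf\{D(P,N):\ N\text{ normal}\}\le2\delta.$$

The first inequality follows by projection. For the second, note that $(I-\Pi)X$ is normal and independent of $\Pi X$. Replace $\Pi X$ by a normal variable on $L$, and use the fact that a wedge meets each line in an interval. By Cramér's theorem on normal components, $\delta$ is then positive exactly when $\xi$ is not normal.

THEOREM 2. *Let $P$ be generated by a linear structure with subspace $L$ and nonnormality $\delta$. Let $Q$ be generated by any linear structure, with subspace $L'$. Then*

$$\delta\,\rho(L,L')\le C\,D(P,Q),$$

*where $C$ does not depend on $p$ or $k$.*

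Choose coordinates in which $\Sigma=I$, and put $\epsilon=D(P,Q)$. Then $\rho(L,L')$ is the supremum of $|\Pi w|$ over unit vectors $w$ orthogonal to $L'$. Fix such a $w$ with $\Pi w\ne0$, and put

$$U=w^T\Pi X,\qquad V=w^T(I-\Pi)X,\qquad W=w^TX.$$

Under $P$, the variables $U$ and $V$ are independent, $V$ is normal, and $\delta_P(U)\ge\delta$.

Let $\Sigma'$ be the error covariance of the second structure, and put $b=\Sigma'w/(w^T\Sigma'w)$. Under $Q$, the variable $W$ is normal and independent of $X-Wb$. With $\lambda=w^T\Pi b$, it is therefore independent of

$$Z=U-\lambda W=w^T\Pi(X-Wb).$$

Suppose that $\lambda>1/2$. We have $U=Z+\lambda W$ and $-V=Z+(\lambda-1)W$, with $|\lambda-1|<\lambda$. Under $Q$, therefore, $U$ is distributed as $-V$ plus an independent normal variable. Hence

$$\delta\le\delta_Q(U)+\epsilon\le\delta_Q(V)+\epsilon\le\delta_P(V)+2\epsilon=2\epsilon,$$

and the theorem follows because $\rho\le1$.

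Suppose that $\lambda\le1/2$. Under $P^2$, $\Delta V$ is normal with mean zero and variance $2(1-|\Pi w|^2)$. The variable $\Delta U$ is the sum of a normal variable with mean zero and variance $2|\Pi w|^2$ and an independent variable. Shifting a centered normal variable can only decrease the probability of a symmetric interval. Thus

$$P^2(|\Delta U|>|\Delta V|)\ge\frac2\pi\arcsin|\Pi w|\ge\frac2\pi|\Pi w|.$$

Lemma 3(ii) gives $\delta|\Pi w|\le C\epsilon$, and the theorem is proved.

The same lemma applies when no component is assumed normal. A *component structure* consists of a basis $\ell_1,\dots,\ell_p$ of linear forms on $R^p$, $p\ge2$, and a distribution $P$ under which the sources $S_i=\ell_i(X)$ are independent. This is the model of independent component analysis [9]. Put $\delta_i=\delta_P(S_i)$.

Since there may be no covariance with which to measure angles, we use

$$\tau_P(\ell,\ell')=P^2(\operatorname{sgn}\Delta\ell\ne\operatorname{sgn}\Delta\ell'),\qquad\operatorname{sgn}0=0.$$

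In the absence of ties, $1-2\tau_P$ is Kendall's rank correlation. For nonsingular normal $P$, $\pi\tau_P$ is the angle between the forms in the covariance metric. Sources can be recovered only up to order, sign and scale. We therefore define the error of a basis $\ell'_1,\dots,\ell'_p$ for the $i$th source by

$$\tau_i=\min_{j,\pm}\tau_P(\ell_i,\pm\ell'_j).$$

THEOREM 3. *For any component structures $(P;\ell_1,\dots,\ell_p)$ and $(Q;\ell'_1,\dots,\ell'_p)$, and every $i$,*

$$\delta_i\,\tau_i\le C\,D(P,Q),$$

*where $C$ does not depend on $p$.*

Put $\epsilon=D(P,Q)$ and write $\ell_i=\sum_jc_j\ell'_j$. Let $a$ be the vector with $\ell_i(a)=1$ and $\ell_h(a)=0$ for $h\ne i$. The numbers $\lambda_j=c_j\ell'_j(a)$ have sum one. For a set $J$ of indices put

$$U=\sum_{j\in J}c_j\ell'_j(X),\qquad V=S_i-U,\qquad\lambda_J=\sum_{j\in J}\lambda_j.$$

Then $U$ and $V$ are independent under $Q$. The form $U-\lambda_JS_i$ vanishes at $a$, so it is a combination of the other sources, and is independent of $S_i$ under $P$. Lemma 3 applies with $P$ and $Q$ interchanged, and $\delta^*\ge\delta_i$.

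If some $\lambda_J$ lies in $[1/4,3/4]$, part (i) gives $\delta_i\le C\epsilon$, which suffices. Otherwise the partial sums of the $\lambda_j$ pass from 0 to 1 without entering this interval, so some $\lambda_j$ exceeds $1/2$. In particular $c_j\ne0$. Let $J$ consist of all the other indices. Then $\lambda_J<1/2$ and $V=c_j\ell'_j(X)$.

The signs of $\Delta U+\Delta V$ and $\Delta V$ can differ only if $|\Delta U|\ge|\Delta V|$ and $\Delta U\ne0$. Part (ii) therefore gives $\delta_i\tau_Q(\ell_i,c_j\ell'_j)\le C\epsilon$. Finally, the indicator that two forms have the same sign is a signed sum of six indicators of wedges. Hence $|\tau_P-\tau_Q|\le12\epsilon$, and the theorem follows.

When moments exist, $\tau_P$ controls the usual measure of interference.

LEMMA 4. *Suppose that the sources have variance one and fourth central moments at most $K$. If $\ell'=\sum g_i\ell_i$ with $\sum g_i^2=1$, then $\sqrt{1-g_1^2}\le360K\,\tau_P(\ell_1,\ell')$.*

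Let $s=\sqrt{1-g_1^2}>0$ and $T=\sum_{i>1}g_i\Delta S_i$. Then $T$ is symmetric and independent of $\Delta S_1$, with $\mathcal ET^2=2s^2$ and $\mathcal ET^4\le20Ks^4$. By the Paley–Zygmund inequality, $|T|>s$ with probability at least $1/(20K)$.

An interval of length 4 contains $S_1$ with probability at least $3/4$. Divide it into at most $5/s$ intervals of length at most $s$. Schwarz's inequality shows that $|\Delta S_1|\le s$ with probability at least $s/9$. When both events occur, $\Delta\ell'$ has the sign of $T$, which differs from that of $\Delta S_1$ with conditional probability at least $1/2$. This proves the lemma.

We turn to the estimates. Let $P_n$ be the empirical distribution of $n$ independent observations from $P$. In either model, with $k$ given in the first, choose a structure whose distribution $\hat Q$ satisfies

$$D(P_n,\hat Q)\le\inf_QD(P_n,Q)+1/n,$$

the infimum being over the whole model. Use its subspace $\hat L$, or its basis, as the estimate. This is Wolfowitz's minimum distance method [21], with the distance $D$.

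Every closed half-space is a pointwise limit of closed half-spaces with rational coefficients. Thus $D(P_n,Q)$ is a countable supremum, and is a Borel function of the sample and the structure. The choice can accordingly be made universally measurable [5, Proposition 7.50].

THEOREM 4. *Let $s>0$. Suppose that at most $\gamma n$ of the observations are altered arbitrarily before the estimate is formed. Outside an event of probability at most $\exp(-s)$,*

$$\delta\,\rho(L,\hat L)\le C\left(\sqrt{\frac{p+s}n}+\gamma\right)$$

*for a linear structure, and*

$$\max_i\ \delta_i\tau_i\le C\left(\sqrt{\frac{p+s}n}+\gamma\right)$$

*for a component structure.*

Wedges in $R^p$ have Vapnik–Chervonenkis dimension at most $Cp$. Hence $\mathcal ED(P_n,P)\le C_0\sqrt{p/n}$ for an absolute constant $C_0$. By the bounded differences inequality,

$$D(P_n,P)\le r=C_0\sqrt{p/n}+\sqrt{s/(2n)} \tag{9}$$

with probability at least $1-\exp(-s)$. For both facts see [10, Chapters 2–4]. The alteration moves $P_n$ by at most $\gamma$. On the event (9), therefore, $D(P,\hat Q)\le2r+2\gamma+1/n$. Theorems 2 and 3 complete the proof.

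For an unaltered sample, we can also form a confidence set in the manner of Anderson and Rubin [1]. Take the subspaces of all linear structures with $D(P_n,Q)\le r$. By (9), this set contains $L$ with probability at least $1-\exp(-s)$ for every structure, including those with normal $\xi$. On the same event, all its members satisfy $\delta\,\rho(L,L')\le Cr$. The construction uses neither $\delta$ nor the constant of Theorem 1. Component structures are treated in the same way.

Rubin [18] deduced consistency from continuous identification and a uniform law of large numbers. Theorems 2 and 3 supply the modulus of continuity. The passage from such a modulus to robustness is familiar from Donoho and Liu [11].

For a fixed distribution satisfying regularity conditions, estimates of order $n^{-1/2}$ are known for linear structures [3, 6] and for component structures [8]. The first model has also been studied as non-Gaussian component analysis [7]. Auddy and Yuan [2] found the optimal dependence on dimension in the second, under moment conditions and with fourth cumulants bounded away from zero. Sokol, Maathuis and Falkeborg [19] studied the distances between the distributions generated by different mixing matrices when the sources are contaminated normals, and found $n^{-1/2}$ to be the critical amount of contamination. Theorem 4 holds for all latent or source distributions at once, in every dimension and for every sample size.

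**3. Lower bounds.** Let $R_k(n,p,\delta)$ be the minimax value of $\mathcal E\rho(L,\hat L)$ over linear structures with nonnormality at least $\delta$. Let $R^*(n,p,\delta)$ be the minimax value of $\mathcal E\max_i\tau_i$ over component structures with every $\delta_i\ge\delta$. In both cases the sample is unaltered.

THEOREM 5. *There are an absolute constant $\delta_0>0$ and constants $c_k>0$, depending only on $k$, with the following property. Let $0<\delta\le\delta_0$, $n\ge1$ and $p>k\ge1$, and put $\psi=\min(1,\delta^{-1}\sqrt{p/n})$. Then*

$$c_k\psi\le R_k(n,p,\delta)\le C\psi,\qquad c\,\psi\le R^*(n,p,\delta)\le C\psi.$$

The upper bounds follow by integrating Theorem 4. For the lower bounds we use

$$F_t=(1-t)N(0,1)+tN(0,1/2).$$

The functional $\Phi^{-1}(F(0))-2\Phi^{-1}(F(1))+\Phi^{-1}(F(2))$ is Lipschitz in a neighborhood of $\Phi$ for the norm $\|\cdot\|$, and vanishes at the normal distributions there. Its derivative along $F_t$ at $t=0$ is

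$$\frac{\Phi(2\sqrt2)-\Phi(2)}{\Phi'(2)}-2\,\frac{\Phi(\sqrt2)-\Phi(1)}{\Phi'(1)}=-0.28\ldots.$$

Hence there are $c_0>0$ and $0<t_0\le1/2$ such that $\delta(F_t)\ge c_0t$ for $t\le t_0$. Take $\delta_0=c_0t_0$ and $t=\delta/c_0$.

Put $q=p-k$, with $k=1$ in the case of component structures, and let $0<\theta\le1/2$. By a comparison of volumes, the ball of radius $\theta$ in $R^q$ contains a set $\mathcal Y$ of at least $64^q$ points at mutual distances at least $\theta/64$. For $y$ in the ball let

$$a_y=(\sqrt{1-|y|^2},0,\dots,0,y)\in R^p.$$

Writing $e_1,\dots,e_p$ for the coordinate vectors, we have $|a_y-e_1|\le2\theta$. For distinct points of $\mathcal Y$, the angle between the corresponding vectors lies between $\theta/64$ and $\pi/3$.

For linear structures, let $L_y$ be spanned by $a_y,e_2,\dots,e_k$, and let $\Pi_y$ be the Euclidean projection on $L_y$. Let $\eta$ be $N(0,I-\Pi_y/2)$. Let $\xi$ be zero with probability $t$ and $N(0,\Pi_y/2)$ otherwise. The nonnormality is $\delta(F_t)\ge\delta$. The density of $P_y$ with respect to the standard normal distribution is

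$$1-t+t\,2^{k/2}\exp(-|\Pi_yx|^2/2).$$

This density is at least $1/2$, and $\exp(-s^2/2)$ has Lipschitz constant less than 1. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we obtain

$$\mathrm{KL}(P_y,P_0)\le2^{k+1}t^2|a_y-e_1|^2\le2^{k+3}t^2\theta^2. \tag{10}$$

For component structures, let $S$ have independent coordinates with distribution $F_t$. Let $P_y$ be the distribution of $O_yS$, where $O_y$ is the plane rotation carrying $e_1$ to $a_y$. The first source is then $a_y^TX$. The function $g=\log(dF_t/d\Phi)$ is even, and $|g'|,|g''|\le Ct$.

Put $\Lambda=\log(dP_y/dP_0)$. Since $|u-v|\le(u+v)|\log(u/v)|$ for positive $u,v$,

$$\mathrm{KL}(P_y,P_0)\le\int\Lambda\,d(P_y-P_0)\le\int\Lambda^2\,d(P_y+P_0).$$

Under either measure, $|\Lambda|$ is distributed as $|\sum_i[g(S_i+(TS)_i)-g(S_i)]|$, where $T=O_y^{\pm1}-I$. By Taylor's formula this is at most

$$|g'(S)^TTS|+Ct\,|TS|^2,$$

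where $g'$ is applied to each coordinate. The matrix $T$ has rank at most two and norm at most $2\theta$. The vectors $S$ and $g'(S)$ each have independent symmetric coordinates. For any unit vector $v$, therefore, $\mathcal E(v^TS)^4\le C$ and $\mathcal E(v^Tg'(S))^4\le Ct^4$. The singular value decomposition of $T$ and Schwarz's inequality now give

$$\mathrm{KL}(P_y,P_0)\le Ct^2\theta^2. \tag{11}$$

In either case take $\theta=\min(1/2,\ c'_kt^{-1}\sqrt{q/n})$, where $c'_k>0$ is so small that (10) or (11) gives $n\,\mathrm{KL}(P_y,P_0)\le q$. If $y$ is uniform on $\mathcal Y$, its mutual information with the sample is at most $q$. By Fano's inequality, a list of at most $2^q$ points formed from the sample contains $y$ with probability at most

$$\frac{q+\log2}{\log(64^q/2^q)}<\frac12.$$

For subspaces of equal dimension, the Euclidean version of $\rho$ is a metric, namely the norm of the difference of the projections. In our structures it is at most $\sqrt2\rho$. For a small absolute $c$, an estimate $\hat L$ can therefore satisfy $\rho(L_y,\hat L)<c\theta$ for at most one $y\in\mathcal Y$.

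Similarly, Lemma 4 applies after a common rescaling of the sources. It shows that a given nonzero form $\ell'$ can satisfy $\min_\pm\tau_{P_y}(a_y^TX,\pm\ell')<c\theta$ for at most one $y\in\mathcal Y$. An estimated basis thus has $\tau_1<c\theta$ for at most $p\le2^q$ values of $y$.

In both problems, the error is consequently at least $c\theta$ with average probability at least $1/2$. Since $q\ge p/(k+1)$, the theorem is proved.

The same example shows that Theorem 1 has the best order. Take $P=F_t\times\Phi$ with $0<t\le t_0$, and let $Q$ be its rotation through $\theta$, $0<\theta\le\pi/4$. The first inequality of (10) holds for any unit vector in the plane, and with Pinsker's inequality it gives

$$D(P,Q)\le Ct\theta\le C\,\delta_P(U)\sin2\theta.$$

## REFERENCES

[1] T. W. ANDERSON AND H. RUBIN, "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Ann. Math. Stat.*, Vol. 20 (1949), pp. 46–63.

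[2] A. AUDDY AND M. YUAN, "Large-dimensional independent component analysis: statistical optimality and computational tractability," *Ann. Statist.*, Vol. 53 (2025).

[3] D. BEN-MOSHE, "Identification of linear regressions with errors in all variables," *Econometric Theory*, Vol. 37 (2021); arXiv:1404.1473.

[4] H. BERGSTRÖM, "On the central limit theorem," *Skand. Aktuarietidskr.*, Vol. 27 (1944), pp. 139–153.

[5] D. P. BERTSEKAS AND S. E. SHREVE, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[6] P. J. BICKEL AND Y. RITOV, "Efficient estimation in the errors in variables model," *Ann. Statist.*, Vol. 15 (1987), pp. 513–540.

[7] G. BLANCHARD, M. KAWANABE, M. SUGIYAMA, V. SPOKOINY AND K.-R. MÜLLER, "In search of non-Gaussian components of a high-dimensional distribution," *J. Mach. Learn. Res.*, Vol. 7 (2006), pp. 247–282.

[8] A. CHEN AND P. J. BICKEL, "Consistent independent component analysis and prewhitening," *IEEE Trans. Signal Process.*, Vol. 53 (2005), pp. 3625–3632.

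[9] P. COMON, "Independent component analysis, a new concept?" *Signal Processing*, Vol. 36 (1994), pp. 287–314.

[10] L. DEVROYE AND G. LUGOSI, *Combinatorial Methods in Density Estimation*, Springer, New York, 2001.

[11] D. L. DONOHO AND R. C. LIU, "The 'automatic' robustness of minimum distance functionals," *Ann. Statist.*, Vol. 16 (1988), pp. 552–586.

[12] A. M. KAGAN, YU. V. LINNIK AND C. R. RAO, *Characterization Problems in Mathematical Statistics*, John Wiley and Sons, New York, 1973.

[13] L. B. KLEBANOV AND R. V. YANUSHKYAVICHYUS, "ε-independence of statistics $X_1+X_2$ and $X_1-X_2$," *Lithuanian Math. J.*, Vol. 25 (1985).

[14] M. M. MAHVARI AND G. KRAMER, "Stability of Bernstein's characterization of Gaussian vectors and a soft doubling argument," *IEEE Trans. Inform. Theory*, Vol. 69 (2023).

[15] L. D. MESHALKIN, "On the robustness of some characterizations of the normal distribution," *Ann. Math. Stat.*, Vol. 39 (1968), pp. 1747–1750.

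[16] J. NEYMAN, "Existence of consistent estimates of the directional parameter in a linear structural relation between two variables," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 497–512.

[17] O. REIERSØL, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, Vol. 18 (1950), pp. 375–389.

[18] H. RUBIN, "Uniform convergence of random functions with applications to statistics," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 200–203.

[19] A. SOKOL, M. H. MAATHUIS AND B. FALKEBORG, "Quantifying identifiability in independent component analysis," *Electron. J. Stat.*, Vol. 8 (2014), pp. 1438–1459.

[20] A. N. VARCHENKO AND I. M. GELFAND, "Heaviside functions of a configuration of hyperplanes," *Funct. Anal. Appl.*, Vol. 21 (1987), pp. 255–270.

[21] J. WOLFOWITZ, "Consistent estimators of the parameters of a linear structural relation," *Skand. Aktuarietidskr.*, Vol. 35 (1952), pp. 132–151.
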